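\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\crs}{cr}

\title{On two-dimensional expansion in quantum LDPC codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Glue a disc on every $4$-cycle of the Tanner graph of an $[[n,k,d]]$ stabilizer LDPC code, and map the resulting complex continuously to the plane so that no point is covered by more than $w\geq1$ discs. We show that if the Tanner graph is drawn with $c$ crossings, then $kd^2\in O(w(n+c))$. For a good code, every drawing with $O(n^2)$ crossings therefore has a point covered by a constant fraction of the discs. With no condition on the map, we show that the energy barrier is $O(w)$, so stabilizer LDPC codes with a linear barrier yield topological expanders in the sense of Gromov. Both bounds are attained. We leave open whether linear $k$ and $d$ alone suffice for all continuous maps. Finally, we construct quantum LDPC codes of polynomial distance whose connectivity graphs have no subgraph of size $\Omega(d)$ with expansion above $O(\sqrt{k/n}/\log n)$. This matches a bound of Baspin, and disproves its conjectured logarithm-free version.
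\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Up to phases, the Pauli operators on $n$ qubits form a vector space $\cP=\F^{2n}$, with a symplectic form $\ip{\cdot}{\cdot}$ that records anticommutation. A stabilizer code is given by a set of nonzero commuting \emph{checks}, which span a subspace $\cS\subset\cP$. The \emph{syndrome} of $p\in\cP$ is the set of checks that anticommute with $p$. The \emph{logical operators} are the elements of $\cS^\perp$, and those outside $\cS$ are nontrivial. We have $\dim\cS^\perp/\cS=2k$, and we always assume $k\geq1$. The distance $d$ is the least weight of a nontrivial logical operator. The \emph{energy barrier} $\mathsf E$ is the least number such that one can go from $0$ to some nontrivial logical operator, changing one qubit at a time, with all syndromes of size at most $\mathsf E$.

The Tanner graph $T$ joins each check to the qubits it acts on, and the connectivity graph joins two qubits when they share a check. We work with LDPC codes: the degrees of $T$ are at most a constant $\Delta\geq4$, on which implicit constants may depend. A family of codes is \emph{good} if $k,d\in\Omega(n)$.

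What must these graphs look like when the code performs well? Call a graph an $\epsilon$-expander if at least $\epsilon|U|$ edges leave each set $U$ of at most half its vertices. Following \cite{BK}, Baspin gave this answer.

\begin{proposition}[\cite{Baspin}, Theorem 15 and Corollary 16]\label{prop:baspin}
A connectivity graph of an $[[n,k,d]]$ stabilizer code contains subgraphs of size $\Omega(d)$, and of total size $\Omega(k)$, which are $\Omega(\sqrt{k/n}/\log n)$-expanders. For a classical linear code the same holds with $k/n$ in place of $\sqrt{k/n}$.
\end{proposition}

There are two ways in which one might improve on this. One is to remove the logarithm, as proposed in \cite[Proposition 2]{Baspin}. We will see that this is impossible. The other is to find more structure. For good codes, Proposition~\ref{prop:baspin} does not distinguish the quantum case from the classical one. Yet good classical codes are built on expander graphs, while the good quantum codes of \cite{PK,LZ} are built on expanding two-dimensional complexes. We show that a form of two-dimensional expansion is necessary.

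If an expander is mapped continuously to a line, some point is covered by a constant fraction of its edges. Gromov \cite{Gromov10} took this as a definition in higher dimension: a family of $2$-complexes is a \emph{topological expander} if every continuous map to the plane covers some point by a constant fraction of the $2$-cells. Every code comes with a $2$-complex.

\begin{definition}
Let $X$ be obtained from $T$ by gluing a closed disc, called a \emph{square}, on each $4$-cycle. The \emph{overlap} $\ov(f)$ of a continuous map $f:X\to\R^2$ is the largest number of squares whose images share a point.

We call $f$ a \emph{drawing} if it sends the vertices to distinct points, and the edges to piecewise smooth curves whose interiors avoid those points and have finitely many intersections and self-intersections, all of them transversal double points. Their number is $\crs(f)$.
\end{definition}

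\begin{theorem}\label{thm:drawings}
For every $[[n,k,d]]$ stabilizer LDPC code and every drawing $f$ of its complex,
\[
kd^2\in O\big((\ov(f)+1)(n+\crs(f))\big).
\]
In particular, if the code is good and $\crs(f)\in O(n^2)$, then $\ov(f)\in\Omega(n)$.
\end{theorem}

There are $O(n)$ squares, so this is a constant fraction of them. The condition on $\crs(f)$ holds whenever edges cross each other, and themselves, a bounded number of times. Edges may be arbitrarily long, and the map is arbitrary inside each square. There is no classical counterpart, since good classical LDPC codes can have no $4$-cycles at all.

To treat all continuous maps we use the energy barrier in place of $k$ and $d$.

\begin{theorem}\label{thm:barrier}
For every stabilizer LDPC code and every continuous map $f:X\to\R^2$, we have $\mathsf E\in O(\ov(f)+1)$. In particular, the complexes of a family with $\mathsf E\in\Omega(n)$ are topological expanders.
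\end{theorem}

A linear barrier follows from small-set boundary and coboundary expansion, which holds for instance for quantum Tanner codes \cite{LZ,HL}. Section~\ref{sec:converse} shows that both theorems are tight. It also shows that the expansion in Proposition~\ref{prop:baspin} is optimal, for rates ranging from a constant down to a small inverse power of $n$.

\begin{theorem}\label{thm:log}
There is $\gamma>0$ such that for all large $N$ and all integers $1\leq\ell\leq2^{\gamma N/2}$ there exist
\begin{enumerate}
\item a classical LDPC code with $n\in\Theta(\ell2^N)$ and $k/n\in\Theta(1/\ell)$,
\item a stabilizer LDPC code with $n\in\Theta(\ell^24^N)$ and $\sqrt{k/n}\in\Theta(1/\ell)$,
\end{enumerate}
both with $d\geq\ell2^{\gamma N}$ and with the following property. For fixed $\eta>0$ and $N$ large enough, if a subgraph of the connectivity graph has at least $\eta d$ vertices and is an $\epsilon$-expander, then $\epsilon\in O(1/(\ell\log n))$.
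\end{theorem}

We know of no earlier lower bound on the overlap of a general code. The closest work is the following.

\begin{enumerate}
\item For codes that are local in the Euclidean plane, Bravyi, Poulin and Terhal \cite{BPT} prove $kd^2\in O(n)$, and Bravyi and Terhal \cite{BT} prove $\mathsf E\in O(1)$. Dai and Li \cite{DL} determine the number and length of the interactions needed to beat the first bound. An LDPC code of range $R$ on a square lattice has a drawing with overlap $O(R^2)$ and $O(nR^2)$ crossings. Theorems~\ref{thm:drawings} and~\ref{thm:barrier} thus recover $kd^2\in O(nR^4)$ and $\mathsf E\in O(R^2)$, but they assume nothing about lengths. We borrow from \cite{BPT} the idea of paying only for the corners of a partition, and from \cite{BT} the use of strips.

\item Hastings \cite{Hastings} shows that commuting Hamiltonians whose interaction complex maps to a graph with small fibres have trivial ground states. This rules out one-dimensional complexes, but does not separate good codes from surface codes. Delfosse \cite{Delfosse} applies Gromov's systolic geometry to surface and colour codes.

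\item Bounded-degree complexes with linear overlap were found for affine maps in \cite{FGLNP}, and for continuous maps in \cite{KKL}. The latter uses Gromov's criterion \cite{Gromov10,DKW}, which requires an isoperimetric inequality for the cochains of the complex. Our hypotheses concern only the code.

\item Filling squares of the Tanner graph and subdividing them is used in \cite{LWH,LLH} to construct geometrically local codes. We use a related subdivision in Section~\ref{sec:barrier}.
\end{enumerate}

\subsection{Open Questions}

\begin{enumerate}
\item Is the complex of \emph{every} good stabilizer LDPC code a topological expander? We do not prove this. Along a counterexample family, the barrier would be $o(n)$, and drawings of overlap $w\geq1$ would need $\Omega(n^3/w)$ crossings.
\item Do transversal non-Clifford gates force a large overlap for maps to $\R^3$?
\end{enumerate}

\section{Sphere partitioning results}

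In this section we show that a sphere of area $\nu$, seen at resolution $r$, can be described with $O(\nu/r^2)$ edges. No codes are involved. All chains have coefficients in $\F$.

\begin{definition}
Let $\Sigma$ be a triangulated sphere with its graph metric, and let $L\geq1$. The Rips complex $\cR_L$ has a simplex for each set of vertices of diameter at most $L$. We write $[\Sigma]$ for the sum of all triangles of $\Sigma$, which is a $2$-cycle of $\cR_L$.
\end{definition}

A map on vertices pushes a $2$-cycle forward to a $2$-cycle, degenerate triangles being dropped. We use two standard facts. A $2$-cycle contained in one simplex is a boundary. Two maps $\phi,\psi$ push a cycle to homologous cycles if $\phi(\tau)\cup\psi(\tau)$ is a simplex for each of its triangles $\tau$.

\begin{lemma}\label{lem:sphere}
Let $\Sigma$ have $\nu$ vertices and let $r\geq1$. Then $[\Sigma]$ is homologous in $\cR_{6r}$ to a $2$-cycle with at most $12\nu/r^2$ edges.
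\end{lemma}

If every ball of radius $r$ had $\Omega(r^2)$ vertices, a Voronoi partition would do. To get rid of thin parts we first pass to a cycle of least area, as in proofs of Gromov's filling inequality \cite{Gromov83,Wenger}.

\begin{proof}
A \emph{cell} is a nonempty connected set of at most $r$ vertices. Two disjoint cells are adjacent if an edge of $\Sigma$ joins them. A \emph{model} is a family $\cA$ of disjoint cells, together with a $2$-cycle $z$ whose triangles are triples of pairwise adjacent cells of $\cA$. We require that replacing each cell by one of its vertices turns $z$ into a cycle homologous to $[\Sigma]$ in $\cR_{6r}$. By the facts above, the choice of vertices does not matter. The \emph{area} of a family of cells is $\sum|A|^2$. Singletons give a model of area $\nu$. Fix a model of least area. If it has no cells we are done.

\emph{Balls have large area.} The weight of a path of adjacent cells is the sum of their sizes. It bounds the distance between any two vertices in these cells. Fix $P\in\cA$. Let $a(A)$ be the least weight of a path from $P$ to $A$, not counting $A$ itself, so $a(P)=0$. For $0\leq t\leq r$ put
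\[
B_t=\{A:a(A)\leq t\},\qquad I_t=\{A:a(A)+|A|\leq t\},\qquad S_t=B_t\setminus I_t .
\]
All neighbours of a cell of $I_t$ lie in $B_t$. Let $g(t)=\sum_{A\in S_t}|A|$ and $F(t)=\int_0^tg(u)\,du$. A cell $A$ belongs to $S_u$ only for $u\in[a(A),a(A)+|A|)$, so $F(t)\leq\operatorname{area}(B_t)$. Also $F(t)>0$ for $t>0$.

Suppose $g(t)\leq r$. Merge each connected component of $S_t$ into a single cell, and push $z$ forward to a cycle $z'$. This is again a model. Let $z''$ be the sum of the triangles of $z'$ that have a vertex in $I_t$. The merged cells are pairwise non-adjacent, so each of these triangles has at least two vertices in $I_t$. Hence every triangle of $z'$ that shares an edge with $z''$ belongs to $z''$, and $z''$ is a cycle. It is a boundary in $\cR_{6r}$, because the union of the cells of $B_t$ has diameter at most $4r$. So $z'+z''$, with the cells of $I_t$ discarded, is a model. The area has changed by at most $g(t)^2-\operatorname{area}(B_t)$, and minimality gives $g(t)^2\geq F(t)$.

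Thus $g(t)\geq\min(r,\sqrt{F(t)})$ for all $t\leq r$. Either $F(r)\geq r^2$, or $(\sqrt F)'\geq1/2$ almost everywhere on $(0,r)$. In both cases the ball $B_r$ around $P$ has area at least $r^2/4$.

\emph{The partition.} Take a maximal list of cells $P_1,\dots,P_h$ whose balls $B_r$ are disjoint. Then $h\leq4\nu/r^2$, and every cell is joined to some $P_i$ by a path of weight at most $3r$. Assign each cell to the $P_i$ that minimizes this weight, breaking ties by the smallest index. All cells on a minimizing path are assigned to the same $P_i$, so each class is connected. The adjacency graph of the classes is therefore a minor of a planar graph, and it has at most $3h$ edges.

Push $z$ forward by sending each cell of the $i$th class to a fixed vertex of $P_i$. The result has at most $3h$ edges. It is homologous to $[\Sigma]$, because three pairwise adjacent cells together with their assigned $P_i$'s have diameter at most $6r$.
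\end{proof}

\section{Overlap-based bounds on codes}

For $p\in\cP$, write $p_q$ for its part on the qubit $q$. If $U$ is a set of vertices of $T$, write $p|_U$ for its part on the qubits in $U$. We will often use the following consequence of the definition of $d$:
\begin{equation}\label{eq:unique}
\text{operators with equal syndromes that differ on fewer than $d$ qubits are equal modulo $\cS$.}
\end{equation}

\subsection{Drawings}

A path in the plane crosses some edges of $T$, and so cuts a piece off some of the checks. We first describe this algebraically. We identify sets of edges of $T$ with vectors over $\F$.

\begin{definition}
For a set $\alpha$ of edges of $T$ and a check $s$, let $s^\alpha=\sum_{q:\,sq\in\alpha}s_q$. Let $Q(\alpha)$ be the set of qubits incident to $\alpha$. The check $s$ is \emph{frustrated} by $\alpha$ if it lies on a $4$-cycle with an odd number of edges in $\alpha$.
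\end{definition}

The operator $s^\alpha$ is linear in $\alpha$ and supported on $Q(\alpha)$. If $\alpha$ is the set $\delta U$ of edges leaving $U$, then $s^\alpha$ is $s|_U$ or $s+s|_U$. So for every logical operator $b$,
\begin{equation}\label{eq:cut}
\ip{s^{\delta U}}{b}=\ip{s}{b|_U}.
\end{equation}
The next lemma extends this to small sets of edges that need not be cuts.

\begin{lemma}\label{lem:cutting}
Let $|Q(\alpha)|<d$. There is a linear map $b\mapsto c(\alpha,b)$ from $\cS^\perp$ to the operators supported on $Q(\alpha)$ such that, for every check $s$ not frustrated by $\alpha$,
\begin{equation}\label{eq:match}
\ip{s^\alpha}{b}=\ip{s}{c(\alpha,b)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $s$ be unfrustrated and let $t$ be any check. Summing over their common qubits,
\[
\ip{s^\alpha}{t}+\ip{s}{t^\alpha}=\sum_q\big(\alpha(sq)+\alpha(tq)\big)\ip{s_q}{t_q}.
\]
Every $4$-cycle through $s$ has an even number of edges in $\alpha$, so the coefficient $\alpha(sq)+\alpha(tq)$ does not depend on $q$. The sum is then a multiple of $\ip st=0$.

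The cleaning lemma \cite{BT} states that a logical operator can be made to vanish on any set of fewer than $d$ qubits by adding checks. So there are coefficients $\lambda_t$ such that $b$ agrees with $\sum_t\lambda_tt$ on $Q(\alpha)$. Choosing them on a basis makes them linear in $b$. Put $c(\alpha,b)=\sum_t\lambda_tt^\alpha$. Then
\[
\ip{s^\alpha}{b}=\sum_t\lambda_t\ip{s^\alpha}{t}=\sum_t\lambda_t\ip{s}{t^\alpha}=\ip{s}{c(\alpha,b)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drawings}]
Let $r=d/(73\Delta)$. If $r<1$ the bound follows from $k\leq n$, so assume $r\geq1$.

\emph{A triangulation.} View the drawing of $T$ on the sphere. Put a vertex at each crossing, subdivide edges to get a simple graph, and add edges to get a triangulation. It has $\nu\in O(n+\crs(f))$ vertices. Push this triangulation slightly off the drawing, into general position, and call the result $\Sigma$. An edge of $\Sigma$ crosses $f(T)$ only near its two ends, at most $2\Delta$ times in all. For a triangle $\tau$ of $\Sigma$, let $U_\tau$ be the set of vertices of $T$ drawn inside it. These sets have size at most $3$, and they partition the vertices of $T$.

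For each edge $e$ of $\cR_{6r}$, fix a shortest path in $\Sigma$ between its ends. Let $\alpha_e$ be the set of edges of $T$ that cross this path an odd number of times. Then
\[
|Q(\alpha_e)|\leq12\Delta r<d/6 .
\]
If the image of a square avoids both ends of the path, its boundary crosses the path an even number of times. Each square has two checks, so $\alpha_e$ frustrates at most $4\ov(f)$ checks.

\emph{Every logical operator gives a cocycle.} For a triangle $\tau$ of $\cR_{6r}$, put $\alpha_\tau=\sum_{e\subset\tau}\alpha_e$. This set comes from a closed curve, so it frustrates no check. For $b\in\cS^\perp$ define
\[
\Phi_b(\tau)=c(\alpha_\tau,b)+\cS\ \in\ \cP/\cS,
\]
and extend $\Phi_b$ linearly to $2$-chains. Over the four faces of a tetrahedron the sets $\alpha_\tau$ sum to zero. By \eqref{eq:match}, the sum of the four operators $c(\alpha_\tau,b)$ has empty syndrome. It is supported on six sets $Q(\alpha_e)$, so it lies in $\cS$ by \eqref{eq:unique}. Hence $\Phi_b$ takes the same value on homologous cycles.

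If $\tau$ is a triangle of $\Sigma$, then $\alpha_\tau=\delta U_\tau$. By \eqref{eq:cut} and \eqref{eq:match}, the operators $c(\alpha_\tau,b)$ and $b|_{U_\tau}$ have the same syndrome. They differ on at most $6\Delta+3<d$ qubits, so $\Phi_b(\tau)=b|_{U_\tau}+\cS$. Let $z$ be the cycle given by Lemma~\ref{lem:sphere}. Summing over the triangles of $\Sigma$, we get
\begin{equation}\label{eq:total}
\Phi_b(z)=\Phi_b([\Sigma])=b+\cS .
\end{equation}

\emph{Counting.} Require that \eqref{eq:match} hold with $\alpha=\alpha_e$ for every edge $e$ of $z$ and for \emph{every} check. Only frustrated checks matter, so this imposes at most $48\ov(f)\nu/r^2$ linear conditions on $b$. Suppose $b$ satisfies them. For each triangle $\tau$ of $z$, the operators $c(\alpha_\tau,b)$ and $\sum_{e\subset\tau}c(\alpha_e,b)$ then have the same syndrome. Both are supported on the same three sets $Q(\alpha_e)$, so they agree modulo $\cS$. Every edge lies in an even number of triangles of $z$, so $\Phi_b(z)=0$. By \eqref{eq:total}, $b\in\cS$.

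As $\cS$ has codimension $2k$ in $\cS^\perp$, we conclude that $2k\leq48\ov(f)\nu/r^2$.
\end{proof}

\subsection{Continuous maps}\label{sec:barrier}

For an arbitrary map we subdivide $X$ until the code becomes local in the plane. We have no control over the size of the subdivision, but the energy barrier will not depend on it.

\begin{definition}
For a qubit $q$, let $D_q\subset X$ consist of $q$ and its closed incident edges. For a check $t$, let $D_t$ be the union of the $D_q$ over the qubits of $t$, together with all squares through $t$.
\end{definition}

Each $D_q$ is connected. Each $1$-cycle of $D_t$ is a boundary in $D_t$: in a breadth-first spanning tree rooted at $t$, every missing edge closes a square through $t$.

\begin{proposition}\label{prop:barrier}
Let $f:X\to\R^2$ be continuous. If no point lies in more than $w$ of the sets $f(D_t)$, where $t$ ranges over the checks, then $\mathsf E\leq w$.
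\end{proposition}

\begin{proof}
By compactness, there is $\epsilon>0$ such that every set of diameter at most $5\epsilon$ meets at most $w$ of the sets $f(D_t)$. Subdivide $X$ into simplices whose images have diameter less than $\epsilon$. Write $C_i(\cdot)$ for simplicial chains, $[v]$ for a vertex, $[qt]$ for a subdivided edge of $T$, and $\cP_q$ for the operators on the qubit $q$.

\emph{The subdivided code.} Define
\begin{align*}
Y_0&=\textstyle\bigoplus_tC_0(D_t),\\
Y_1&=\textstyle\bigoplus_tC_1(D_t)\ \oplus\ \bigoplus_qC_0(D_q)\otimes\cP_q,\\
Y_2&=\textstyle\bigoplus_tC_2(D_t)\ \oplus\ \bigoplus_qC_1(D_q)\otimes\cP_q\ \oplus\ \bigoplus_s\F\,e_s,
\end{align*}
where $s$ and $t$ range over the checks. Write $(x)_t$ for the chain $x$ in the summand of $t$, and set
\[
\partial(x)_t=(\partial x)_t,\qquad
\partial(x\otimes p)=\partial x\otimes p+\sum_t\ip tp\,(x)_t,\qquad
\partial e_s=\sum_q[s]\otimes s_q .
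\]
We have $\partial^2=0$; on $e_s$ this is the commutation of the checks. Define linear maps $\pi:Y_1\to\cP$ and $\iota:\cP\to Y_1$ by
\[
\pi([v]\otimes p)=p,\qquad \pi((x)_t)=0,\qquad
\iota(p)=[q]\otimes p+\sum_t\ip tp\,([qt])_t\qquad(p\in\cP_q).
\]
Then $\pi\iota$ is the identity and $\pi(\partial Y_2)=\cS$. Since $\partial\iota(p)=\sum_t\ip tp([t])_t$, the map $\iota$ sends logical operators to cycles. We need three more properties.

\begin{enumerate}
\item[(a)] \emph{If $\pi y$ anticommutes with $t$, then $\partial y$ is nonzero in the summand of $t$.} Indeed, the number of vertices of $\partial y$ in this summand has parity $\ip t{\pi y}$.

\item[(b)] \emph{A cycle $y\in Y_1$ with $\pi y\in\cS$ is a boundary.} Adding some $\partial e_s$, we may assume $\pi y=0$. As $D_q$ is connected, adding boundaries of elements of $C_1(D_q)\otimes\cP_q$ then clears the summand of each qubit $q$. What remains is a $1$-cycle in each $D_t$, which is a boundary.

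\item[(c)] \emph{For each check $s$ we have $\iota(s)=\partial\hat s$, where $\hat s\in Y_2$ involves only simplices of $D_s$.} Indeed,
\[
\iota(s)+\partial\Big(e_s+\sum_q[qs]\otimes s_q\Big)=\sum_t\Big(\sum_q\ip t{s_q}\big([qs]+[qt]\big)\Big)_t .
\]
For each $t$, an even number of qubits have $\ip t{s_q}=1$. Pairing them up shows that the inner sum bounds a sum of squares through both $s$ and $t$.
\end{enumerate}

The simplices, with a basis of each $\cP_q$, give bases of the $Y_i$. Place each basis element at the image of a point of its simplex, which for $e_s$ is the vertex $s$. The basis elements that occur in the boundary of another are then at distance less than $\epsilon$ from it.

\emph{Strips.} Cut the plane into vertical strips of width $2\epsilon$, called even and odd alternately. Two basis elements of $Y_1$ in different strips of the same parity have no common neighbour in $Y_0$ or $Y_2$.

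Suppose first that some cycle supported on the even strips is not a boundary. Its part in each strip is a cycle, so there is such a cycle $y$ in a single strip. By (a) and (b), $\pi y$ is a nontrivial logical operator. Sort the terms of $y$ by height, and let $y_j$ be the sum of the first $j$. Consecutive operators $\pi y_j$ differ on at most one qubit. Since $\partial y_j=\partial(y+y_j)$, this boundary lies within $\epsilon$ of the strip and within $\epsilon$ of the height of the $j$th term. It is thus contained in a $4\epsilon\times2\epsilon$ box. By (a), $\pi y_j$ anticommutes only with checks $t$ such that $f(D_t)$ meets this box. Hence $\mathsf E\leq w$.

Suppose now that all cycles supported on the even strips are boundaries. Let $Y_1^{\rm even}$ be the span of the basis elements in these strips, and let $b$ be a nontrivial logical operator. The cycle $\iota b$ is not a boundary, so it does not lie in $\partial Y_2+Y_1^{\rm even}$. Some linear form on $Y_1$ therefore vanishes on this subspace and equals $1$ on $\iota b$. Its part in each odd strip still vanishes on $\partial Y_2$. So there is a form $\phi$, supported in a single strip, with $\phi\partial=0$ and $\phi(\iota b)=1$.

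Sort the support of $\phi$ by height, and let $\phi_j$ be the part of $\phi$ on the first $j$ elements. Define $p_j\in\cP$ by $\ip{p_j}{\cdot}=\phi_j\iota$. A basis element of $Y_1$ occurs in $\iota(\cP_q)$ for at most one $q$, so consecutive $p_j$ differ on at most one qubit. As before, $\phi_j\partial$ is supported in a $4\epsilon\times2\epsilon$ box. By (c), $\ip{p_j}s=\phi_j(\partial\hat s)$ vanishes unless $f(D_s)$ meets this box. The last $p_j$ has empty syndrome and anticommutes with $b$. Again $\mathsf E\leq w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
We may change $f$ outside the squares without changing its overlap. Send the vertices that lie in no square to distinct points. Redraw the edges that lie in no square as polygonal curves whose interiors have no triple points. Every point then lies in the image of $O(\ov(f)+1)$ closed cells of $X$. Each cell belongs to $O(1)$ of the sets $D_t$, so Proposition~\ref{prop:barrier} applies with $w\in O(\ov(f)+1)$.
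\end{proof}

\section{Converses}\label{sec:converse}

\subsection{Converse to the overlap-based bounds}

Take $n/m$ copies of a good LDPC code of length $m$ with a linear barrier \cite{LZ,HL}. Draw each copy in its own disc, with straight edges in general position. Then
\[
k\in\Omega(n),\qquad d,\mathsf E\in\Omega(m),\qquad \ov(f)\in O(m),\qquad \crs(f)\in O(nm).
\]
So Theorems~\ref{thm:drawings} and~\ref{thm:barrier} are both attained up to constants, for overlaps ranging from constant to linear.

\subsection{Converse to the expansion-based bounds}

We now prove Theorem~\ref{thm:log}. Moshkovitz and Shapira \cite{MS} used subgraphs of the hypercube to show that nearly logarithmic losses are unavoidable when one looks for expanding subgraphs. We need a subgraph of bounded degree that carries a code. Put $\gamma=2^{-11}$.

\begin{lemma}\label{lem:cube}
For large $N$, the hypercube $\{0,1\}^N$ has a subgraph $H$ with at least $11\cdot2^N$ edges, degrees at most $255$, and girth greater than $2\gamma N$.
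\end{lemma}

\begin{proof}
Keep each edge independently with probability $32/N$, which gives $16\cdot2^N$ edges on average. By Markov's inequality, a kept edge has an endpoint of degree above $255$ with probability at most $64/255$. Delete all such edges.

The steps of a closed walk can be paired by direction, so at most $(2j-1)!!\,N^j\leq(jN)^j$ closed walks of length $2j$ start at a given vertex. The expected number of kept cycles of length at most $2\gamma N$ is therefore at most
\[
2^N\sum_{2\leq j\leq\gamma N}(1024j/N)^j\leq2^N/2 .
\]
Delete an edge from each of them. On average, more than $11\cdot2^N$ edges remain.
\end{proof}

By the Moore bound, every subgraph of $H$ with minimum degree at least $3$ has at least $2^{\gamma N}$ vertices.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
\emph{The codes.} Form a Tanner code \cite{Tanner} with a bit on each edge of $H$. At each vertex, label the incident edges by distinct nonzero vectors of $\F^8$, and require that the labels of the nonzero bits sum to zero. This takes at most $8$ checks per vertex, so the dimension is at least $3\cdot2^N$. The support of a nonzero codeword has minimum degree at least $3$, so the distance is at least $2^{\gamma N}$.

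As in \cite{Baspin}, stretch each bit into a repetition code. We use $\ell$ copies, spaced evenly along the corresponding edge of $[0,1]^N$, and the checks at each end act on the nearest copy. After removing redundant checks, we obtain a classical LDPC code with
\[
n_0\in\Theta(\ell2^N),\qquad k_0\in\Theta(2^N),\qquad d_0\geq\ell2^{\gamma N}.
\]
The quantum code is the hypergraph product of this code with itself. As the checks are independent, it has parameters $[[n_0^2+(n_0-k_0)^2,k_0^2,d_0]]$, and its Tanner graph is the Cartesian square of the classical one \cite{TZ}. Placing each classical check next to its bits, we get positions for the qubits in $[0,1]^{2N}$.

In both codes, the edges of the connectivity graph have length $O(1/\ell)$ in the norm $\|\cdot\|_1$. Rounding to a nearest vertex of the cube moves each position by at most $1$, and sends $O(\ell^2)$ bits or qubits to each vertex.

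\emph{Large subgraphs are spread out.} Let $K$ be a subgraph with at least $\eta d$ vertices. Since $\ell\leq2^{\gamma N/2}$, only a fraction $O(2^{-\gamma N/2}/\eta)$ of $K$ is rounded to any one vertex. Fix $\beta>0$ so small that a Hamming ball of radius $\beta N$ in $\{0,1\}^{2N}$ has at most $2^{\gamma N/4}$ points. For large $N$, at least half of the pairs of vertices of $K$ are then at distance at least $\beta N-2$.

If $K$ is an $\epsilon$-expander, at least $\epsilon|U||K\setminus U|/|K|$ of its edges leave each set $U$ of its vertices. Apply this to the sets $\{u:u_i\leq\theta\}$, integrate over $\theta$, and sum over the coordinates $i$. We get the standard inequality
\[
\sum_{uv\text{ edge of }K}\|u-v\|_1\ \geq\ \frac{\epsilon}{|K|}\sum_{\{u,v\}\subset K}\|u-v\|_1 .
\]
The left side is $O(|K|/\ell)$ and the right side is $\Omega(\epsilon|K|N)$. Since $N\in\Theta(\log n)$, this gives $\epsilon\in O(1/(\ell\log n))$.
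\end{proof}

The same graph answers the first open question of \cite{Baspin}, which asks whether the expansion concentration lemma holds without its logarithm. By its edge density, $H$ has a subgraph $H'$ of minimum degree at least $11$. A set $U$ of fewer than $2^{\gamma N}$ vertices contains no subgraph of minimum degree at least $3$, so it spans at most $2|U|$ edges. At least $7|U|$ edges therefore leave it in $H'$. Yet by the argument above, every subgraph of $H'$ with $\Omega(2^{\gamma N})$ vertices has expansion $O(1/N)$. The logarithmic loss is thus necessary, even at bounded degree.

\end{document}
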